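# One Spare Signal Can Make Sequential Reinforcement Learning Take a Tower of Exponentials to Settle

Claude

*Autonomous unpublished manuscript*

## Abstract

Shearer (2025) proposed sequential reinforcement learning (SRL) as a simple urn rule for reaching optimal signaling in Lewis games. We prove lower bounds on its settling time $T$, the last time at which some state is communicated with probability below $1/2$. With $N\ge2$ states and $N$ signals, $\mathbb P(T>n)$ is at least of order $n^{-1/2}$ for all positive state probabilities and initial counts. With even one more signal, it is at least a negative power of the $(N-1)$-fold iterated logarithm of $n$. The players can repeatedly learn a nearly perfect language and then lose a word of it. For $N$ equiprobable states and $N+1$ signals, we give initial counts of polynomial size for which $T$ is, with probability 0.99, a tower of exponentials of height $N+O(\log^*N)$. When all initial counts in that game equal $1/N^2$, the players reach an optimal system with probability tending to 1, and $T$ is a tower of height $(1+o(1))\log N$.

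**Keywords:** Lewis Signaling Game; Reinforcement Learning; Urn Models; Lower Bounds; Language Change

## Introduction

In a Lewis signaling game (LSG), a sender sees a state of nature and chooses a signal. A receiver sees only the signal and chooses an action. Both are paid when the action matches the state (Lewis, 1969). A *signaling system* gives each state its own signal, which the receiver decodes correctly. To explain how such conventions arise, a learning rule should find one in a reasonable time and then keep it.

The standard rule, here called Model A, chooses in proportion to accumulated payoffs (Roth & Erev, 1995), (Skyrms, 2010). It finds a signaling system with two equiprobable states and two signals (Argiento, Pemantle, Skyrms, & Volkov, 2009), but can fail in larger games. Shearer (2025) introduced SRL, or Model B, to remove this defect, and states that it converges almost surely to a signaling system in every $N\times N$ game. The argument there assumes that urn proportions converge to 0 or 1, and gives no rate. Our proofs do not use that result.

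We ask how far it could be strengthened. Could it come with a good rate? Could such a rate survive when the players have more signals than they need?

### Slow convergence in urn models

The closest earlier work on unequal numbers of states and signals is that of Hu, Skyrms, and Tarrès (2011). For equiprobable states, they prove that the success probability of Model A is a submartingale. Once its failure probability is $\eta$, the chance that it ever exceeds $\Delta$ is therefore at most $\eta/\Delta$. We show that Model B has no such stability. Sequential urn rules also appear in the grammar models of Wechsler, Shearer, and Erk (2025). We know of no earlier lower bound on the settling time of Model B.

Urns with superlinear power feedback have competition times with power-law tails (Oliveira, 2009), (Jiang, Figueiredo, Ribeiro, & Towsley, 2016). Those proofs study near ties between explosion times in Rubin's exponential embedding (Davis, 1990), and we borrow this method for square games. Our tower bounds start from another familiar fact: a choice with probability of order $1/n$ is eventually made (Beggs, 2005). In Model B, the resulting waits can feed into one another.

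## Sequential reinforcement learning for LSGs

### Model B with $M$ signals

There are $N\ge2$ states with probabilities $p_i>0$, and $M$ signals. Put $p_*=\min_i p_i$. The sender's urn for signal $j$ holds $c_{ij}>0$ balls of type $i$, and $C_j$ balls in all. The receiver's urn for action $i$ holds $d_{ij}>0$ balls of type $j$, and $D_i$ in all. Counts need not be integers.

In state $i$, the sender samples urns $1,2,\dots$ and sends the first signal whose urn yields an $i$. On signal $j$, the receiver takes the first action whose urn yields a $j$. A player who finds no match does nothing. A success adds 1 to both $c_{ij}$ and $d_{ij}$. In Shearer's notation, pair $(i,j)$ is reinforced with probability

$$p_{ij}=p_ix_{ij}y_{ij}U_{ij}V_{ij},$$

$$x_{ij}=\frac{c_{ij}}{C_j},\quad y_{ij}=\frac{d_{ij}}{D_i},\quad U_{ij}=\prod_{j'<j}(1-x_{ij'}),\quad V_{ij}=\prod_{i'<i}(1-y_{i'j}).$$

The success probability in state $i$ is $s_i=\sum_jp_{ij}/p_i$. A superscript $n$ denotes the value after $n$ games. The *settling time* is

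$$T=\sup\{n:\min_i s_i^n<1/2\}.$$

Convergence to a signaling system implies $T<\infty$.

### One spare signal: learning and losing a word

Here is the mechanism, informally. Suppose signal $h$ is out of use. Its urn holds $S$ balls, nearly all belonging to a state that now has an earlier signal. A state $r$ whose signal comes after $h$ still sends $h$ with probability about $1/S$. After $n$ games, the receiver answers correctly with probability of order $1/n$. The first such success comes when $\log n$ is of order $S$.

The pair $(r,h)$ then grows. The sender switches to $h$ long before the receiver understands it, so communication about $r$ breaks down. When it recovers, the old signal of $r$ is out of use, and its urn holds exponentially many balls in $S$. The process can now repeat. We call each such replacement a *takeover*.

## Theoretical Results for Model B

Logarithms are natural, and $\exp^{(k)}$ and $\log^{(k)}$ denote $k$-fold iterates. Let $\operatorname{tow}(k)=\exp^{(k)}(1)$, and let $\log^*z$ be the least $k$ with $\operatorname{tow}(k)\ge z$. Already $\operatorname{tow}(4)>10^{1000000}$. The appendix proves three theorems.

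Theorem 1 shows that with $N+1$ signals, all $N$ states can suffer takeovers in turn. From explicit integer counts of size polynomial in $1/p_*$, we have $\operatorname{tow}(N)\le T<\infty$ with probability at least 0.99. No choice of initial counts removes the effect. For every $M>N$ and every positive initial state of learning, there is a $\gamma$ such that

$$\mathbb P(n<T<\infty)\ge(\log^{(N-1)}n)^{-\gamma}\quad\text{for all large }n.$$

So two states and three signals admit no polynomial tail bound, and three states and four signals admit no polylogarithmic one.

Theorem 2 shows that towers are typical from a symmetric start. Take $N+1$ signals and set every initial count to $\delta\le p_*^2$. As $N\to\infty$, play converges to a signaling system with probability tending to 1, after about $\log N$ takeovers. For equiprobable states and $\delta=1/N^2$, each player starts with about one ball in total, and

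$$\frac{\log^*T-\log N}{\sqrt{\log N}}\ \Longrightarrow\ \mathcal N(0,1).$$

Theorem 3 treats Shearer's original setting. In every $N\times N$ game, from every positive initial state of learning, $\mathbb P(T>n)$ is at least of order $n^{-1/2}$. In particular, the expected settling time is always infinite.

## Rare states and missing signals

Our proofs allow two small generalizations. In Theorems 1 and 2 we may have $\sum_ip_i<1$, with nothing happening in the remaining games. In Theorem 1b, sender urns may contain extra *inert* balls that match no state. These give two consequences.

**A rare last state.** Consider the $(N+1)\times(N+1)$ game with fixed positive initial counts and state probabilities $(1-\eta)p_1,\dots,(1-\eta)p_N,\eta$. Action $N+1$ is considered last. So until state $N+1$ occurs, the other states evolve as in the game with $N$ states, $N+1$ signals and inert counts $c_{N+1,j}$. On any finite horizon, the chance that state $N+1$ occurs vanishes as $\eta\to0$. For large $n$, Theorem 1b therefore gives

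$$\liminf_{\eta\to0}\ \mathbb P\big(s_i^k<1/2\text{ for some }i\le N,\ k>n\big)\ge(\log^{(N-1)}n)^{-\gamma}.$$

Thus in square games, no bound that is uniform in the rare state's probability can decay faster than this, even if it concerns only the common states.

**One signal too few.** Take $N+1$ equiprobable states and $N$ signals. Transposing and exchanging $\mathbf c$ and $\mathbf d$ exchanges $x$ with $y$ and $U$ with $V$. The result is Model B with $N$ states of probability $1/(N+1)$ each and $N+1$ signals. So the bounds of Theorems 1 and 2 hold when $s_i$ is replaced by the normalized success rate $(N+1)\sum_ip_{ij}$ of signal $j$. A takeover now changes the meaning of a signal.

## Conclusion

Shearer suggests that considering simple signals first may produce efficient languages. Theorem 2 supports this in the limit, since the last signal is the one finally discarded. However, the players pass through repeated breakdowns on the way, separated by towers of exponentials. During these waits a simulation would appear to have converged.

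Our upper bounds on $T$ apply only to the initial counts of Theorems 1a and 2. We have not determined the typical tower height when all initial counts are 1, or whether the exponent $1/2$ for square games is sharp.

## Appendix: LSG theorems and proofs

Until Theorem 3, assume $M>N$, and take all $O(\cdot)$ constants to be absolute. Let $\varepsilon>0$ be below a sufficiently small absolute constant, and put $L=1/(\varepsilon p_*)\ge N$.

A *code* is an injection $\sigma:\{1,\dots,N\}\to\{1,\dots,N+1\}$. Its *hole* $h$ is the omitted value. The pairs $(i,\sigma(i))$ are *main*. State $i$ is *exposed* if $\sigma(i)>h$. A pair is *stray* if it is neither main nor of the form $(i,h)$ with $i$ exposed. Put

$$w_{ij}=\min(c_{ij},d_{ij}),\qquad m_i=w_{i\sigma(i)},\qquad m=\min_im_i,$$

$$G=1+\sum_jC_j+\sum_iD_i-2\sum_im_i.$$

Each lemma restarts the clock at 0. The symbols $m_i,m,G$ denote initial values, and $m_i^n,m^n$ denote later ones. For other quantities we suppress $n$.

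We use three facts throughout.

**(A)** A weight $w_{ij}$ leaves each value at most once. Hence, for $f\ge0$ and a stopping time $\tau$,

$$\mathbb E\sum_{n<\tau}f(w_{ij}^n)p_{ij}^n\le\sum_{k\ge0}f(w_{ij}^0+k).$$

**(B)** Let $X_i^n$ be the number of successes in state $i$ in $n$ games, minus $\sum_{k<n}p_is_i^k$. By Hoeffding's lemma, $\exp(\pm8X_i^n/L-8n/L^2)$ is a supermartingale. For $z\ge L^6$, the maximal inequality gives

$$|X_i^n|\le\varepsilon p_i(n+z)\quad\text{for all }i,n,$$

except with probability $2Ne^{-8z/L^2}\le\varepsilon$. In the lemmas we take $z=m$.

**(C)** Suppose $m\ge(LG)^6$. Suppose also that only main pairs, and possibly one pair $(r,h)$ with $r$ exposed, have been reinforced. Every receiver urn, and the sender urn of every signal in the code, holds at least $m$ balls. Union bounds give

$$U_{rh}V_{rh}\ge1-2G/m,\qquad p_{i\sigma(i)}\ge(1-\varepsilon-4G/m)p_i\ge(1-2\varepsilon)p_i.\tag{1}$$

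The second bound holds for each $i\ne r$ that is unexposed or has $x_{ih}\le\varepsilon$. If only main pairs have been reinforced, the first holds for every exposed $r$, and the second does not need $i\neq r$.

For a stray pair $(i,j)$, either $j$ is in the code and $x_{ij}\le G/m^n$, or $j>\sigma(i)$ and $U_{ij}\le1-x_{i\sigma(i)}\le G/m^n$. Therefore

$$\sum_{\text{stray}}p_{ij}\le\frac{G^2}{m^n}\max_i\frac{p_i}{D_i}.\tag{2}$$

We say that $\sigma$ is *established with age $t$* if

$$m\ge(LG)^7,\qquad \Big|\frac{m_i}{p_it}-1\Big|\le10\varepsilon\ \text{ for all }i,\qquad x_{ih}\le\varepsilon\ \text{ for exposed }i.$$

For exposed $i$ put $\lambda_i=x_{ih}d_{ih}$, and let $\lambda$ be their sum.

**Lemma 1 (Waiting)** *Let $\sigma$ be established with age $t$. Let $\tau$ be the first game that reinforces a non-main pair. Then $s_i^n\ge1-2\varepsilon$ for all $i$ and $n<\tau$. With probability $1-O(\varepsilon)$:*

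*a) If $h=N+1$, then $\tau=\infty$ and play converges to $\sigma$.*

*b) If $h\le N$, then game $\tau$ reinforces $(r,h)$ for an exposed $r$, and*

$$\frac\varepsilon\lambda\le\log\Big(1+\frac\tau t\Big)\le\frac1{\varepsilon\lambda},\qquad\frac12\le\frac{m_i^\tau}{p_i(t+\tau)}\le2\ \text{ for all }i.$$

*In case b), the law of $r$ is within $O(\varepsilon)$ of $(\lambda_i/\lambda)$ in total variation.*

**Proof:** The first claim is (1). Let $\tau'$ be the earlier of $\tau$ and the first failure of (B). Since $m\le2t$, both $m_i^n$ and $D_i$ equal $(1+O(\varepsilon))p_i(t+n)$ for $n<\tau'$. By (2), a stray pair is reinforced by time $\tau'$ with probability $O(G^2/(p_*t))=O(\varepsilon)$. This proves a), since the main weights then diverge and all other counts stay fixed.

For exposed $i$ and $n<\tau'$, (1) gives

$$p_{ih}=(1+O(\varepsilon))\frac{\lambda_i}{t+n}.$$

Put $H=\sum_{n<\tau'}1/(t+n)\ge\log(1+\tau'/t)$. The probability that game $\tau'$ reinforces $(i,h)$ is $(1+O(\varepsilon))\lambda_i\mathbb EH$. These events are disjoint, so $\mathbb EH=O(1/\lambda)$. Thus $\tau'<\infty$ almost surely, and Markov's inequality gives the upper bound on $\tau$. The events have total probability $1-O(\varepsilon)$, which gives the law of $r$.

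Finally, summing the displayed probabilities over $i$ and over those $n$ with $\log(1+(n+1)/t)<\varepsilon/\lambda$ gives $O(\varepsilon)$. This proves the lower bound on $\tau$. ■

**Lemma 2 (Takeover)** *Let $r$ be exposed, with $w_{rh}\ge1$. Suppose that*

$$m\ge(LG)^6,\qquad m_i\le m^2,\qquad m_r/p_r\le4m_i/p_i\quad\text{for all }i,\tag{3}$$

*and that, with $i$ ranging over the exposed states other than $r$,*

$$x_{ih}\le\varepsilon,\qquad\sum_ic_{ih}d_{ih}\le\varepsilon w_{rh}.\tag{4}$$

*Let $\sigma'$ be $\sigma$ with $r$ moved to $h$, so its hole is $h'=\sigma(r)$. There is a stopping time $\tau$ such that, with $B=m_r^\tau$, the following hold with probability $1-O(\varepsilon)$:*

*a) Only main pairs of $\sigma$ and $(r,h)$ are reinforced up to $\tau$, and $s_r\le\varepsilon$ at some time before $\tau$.*

*b) $m_r\le B\le m_re^{G/\varepsilon}$ and $\tau\le B^{11}$.*

*c) At time $\tau$, the code $\sigma'$ is established with age $\tau$. Its parameters satisfy $G'\le3B$, $C_{h'}\le2B$ and $\lambda'\le B^{-2/3}$.*

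**Proof:** Write $a=w_{rh}$ and $b=w_{rh'}$ for the current weights. Let $\tau$ be the first time that $a\ge b^{10}$, or a pair not listed in a) is reinforced, or (B) fails.

**Step 1:** We compare the states before $\tau$.

By (1) and (B), $D_r\le2(m_r+p_rn)$, and $m_i^n\ge(m_i+p_in)/2$ for $i\ne r$. With (3), this gives $D_r/p_r\le16m_i^n/p_i$ for $i\ne r$. Hence, for all $i$,

$$\frac{p_i}{D_i}\le\frac{16p_r}{D_r},\qquad m^n\ge\frac{p_*b}{16},\qquad p_{rh}\ge\frac{p_ra^2}{2C_hD_r},\tag{5}$$

where the last bound comes from (1).

**Step 2:** No other pair is reinforced, except with probability $O(\varepsilon)$.

For exposed $i\ne r$, (5) gives $p_{ih}\le32c_{ih}d_{ih}\,p_{rh}/a^2$. By (A) and (4), one of these pairs is reinforced by time $\tau$ with probability at most $64\varepsilon$.

For stray pairs, put $Z=\sum_{n<\tau}p_r/(bD_r)$. Before $\tau$ we have $C_h\le a+G\le2aG$. Also $b\ge m$ and $b>a^{1/10}$, so $b\ge m^{1/2}a^{1/20}$. By (5),

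$$\frac{p_r}{bD_r}\le\frac{4G\,p_{rh}}{ab}\le\frac{4G}{\sqrt m}\,\frac{p_{rh}}{a^{21/20}}.$$

So $\mathbb EZ=O(G/\sqrt m)$ by (A). By (2) and (5), a stray reinforcement has probability at most $256G^2\,\mathbb EZ/p_*=O(\varepsilon)$. Markov's inequality also gives $Z\le p_r$ with probability $1-O(\varepsilon)$.

**Step 3:** The old weight $b$ stays bounded.

Since $h<h'$,

$$p_{rh'}\le p_r(1-x_{rh})y_{rh'}\le p_r\frac G{C_h}\frac{2b}{D_r}\le\frac{4Gb\,p_{rh}}{a^2}.$$

Each reinforcement raises $\log b$ by at most $1/b$. Let $B$ be the supremum of $b$ up to $\tau$. Then (A) gives $\mathbb E\log(B/m_r)\le8G$, and Markov's inequality gives the bound on $B$ in b).

If $\tau=\infty$ and $B<\infty$, then $a$ and $D_r$ are bounded and $Z=\infty$. Hence $\tau<\infty$ almost surely. With probability $1-O(\varepsilon)$, therefore, $Z\le p_r$, (B) holds, and we stop with $B^{10}\le a\le B^{10}+1$ and no unlisted reinforcement. We work on this event.

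**Step 4:** Communication breaks down.

Initially $a\le G<\sqrt b$. At the first time that $a\ge\sqrt b$, we have $a\le\sqrt b+1$, so

$$s_r\le(1-y_{rh'})+(1-x_{rh})\le\frac{a+G}b+\frac Ga\le\frac{4G}{\sqrt b}\le\varepsilon.$$

**Step 5:** The new code is established.

Each $n<\tau$ with $a<B^2$ contributes at least $p_r/(3B^3)$ to $Z$. So there are at most $3B^3$ such times. At all other times, $x_{rh},y_{rh}\ge1-2/B$, and (1) gives $s_r\ge1-\varepsilon$.

We have $\tau\ge B^{10}/2$, $m_i\le B^2$ and $LG\le B^{1/6}$. By (1) and (B), the main weight of state $i$ under $\sigma'$ differs from $p_i\tau$ by at most

$$3\varepsilon p_i\tau+O(B^3)\le4\varepsilon p_i\tau.$$

Taking $i=r$ gives $\tau\le B^{11}$. Also $G'\le G+2B\le3B$, and every new main weight is at least $B^9\ge(LG')^7$.

Finally, $B\le C_{h'}\le B+G$, and $r$ is not exposed under $\sigma'$. So exposed states have $x_{ih'}\le G/B\le\varepsilon$, and $\lambda'\le G^2/B\le B^{-2/3}$. ■

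The two lemmas can be applied alternately. At the end of a wait, $w_{rh}\ge1$ and $G$ has grown by 2. Lemma 1b then gives (3), and $x_{ih}\le\varepsilon$ still holds for exposed $i\ne r$. Only the sum in (4) needs checking.

Call such an alternation a *cascade* if all the stated conclusions hold and it ends in Lemma 1a. Each takeover moves the hole to a later signal, so there are at most $N$ takeovers. States move only to earlier signals, so a pair $(i,j)$ with $j<\sigma(i)$ has not been reinforced in any earlier stage of the cascade.

**Lemma 3 (Towers)** *Suppose a cascade has $K\ge2$ takeovers, with values $B_1,\dots,B_K$ of $B$. Suppose the first starts after $n_0$ games, and all $c_{ij},d_{ij}\ge\delta$. Then*

$$\operatorname{tow}(K)\le\exp^{(K-1)}\big(\sqrt{B_1}/4\big)\le T\le\exp^{(K+1)}\big(\max(B_1,n_0,1/\delta)\big).$$

**Proof:** Consider the wait after takeover $k<K$, with age $t$ and length $\tau$. Since $\varepsilon\ge B_k^{-1/6}$, we have $\varepsilon/\lambda\ge\sqrt{B_k}$. So both $\tau$ and $B_{k+1}\ge p_*(t+\tau)/2$ are at least $e^{\sqrt{B_k}}$.

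The numbers $u_k=\sqrt{B_k}/4\ge e$ therefore satisfy $u_{k+1}\ge e^{2u_k}/4\ge e^{u_k}$. The last breakdown follows a wait of at least $e^{u_{K-1}}$ games. This proves the lower bounds.

Put $Y_k=\max(B_k,n_0,1/\delta)$. Since $\lambda\ge\delta^2/(2B_k)$, the two lemmas give

$$B_{k+1}\le2B_k^{11}\exp\Big(\frac{2B_k}{\varepsilon\delta^2}+\frac{4B_k}\varepsilon\Big)\le\exp(Y_k^4).$$

So $v_k=5Y_k^4$ satisfies $v_{k+1}\le e^{v_k}$, and $v_1\le e^{Y_1}$. The wait after takeover $k$ lasts at most $2B_{k+1}/p_*$ games. After the last takeover, every $s_i\ge1-2\varepsilon$. Hence $T\le n_0+2KB_K^{11}\le e^{v_K}$. ■

**Theorem 1** *Let $N\ge2$ and let all $p_i>0$.*

*a) For $M=N+1$, there are positive integer initial counts, each at most $p_*^{-O(1)}$, such that with probability at least 0.99 play converges to a signaling system and*

$$\operatorname{tow}(N)\le T\le\operatorname{tow}\big(N+\log^*(1/p_*)+O(1)\big).$$

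*b) For every $M>N$ and all positive initial counts, there is $\gamma<\infty$, depending on these data and on $p$, such that $\mathbb P(n<T<\infty)\ge(\log^{(N-1)}n)^{-\gamma}$ for all large $n$.*

**Proof:** Let $\varepsilon$ be a small absolute constant divided by $N$, and let $\sigma(i)=i+1$. Call a state of learning a *staircase* if

$$w_{jj}\ge1+\varepsilon^{-1}\sum_{i>j}c_{ij}(1+d_{ij})\quad\text{for all }j\le N.$$

**Step 1:** A staircase satisfying (3) with $r=1$ produces a cascade with $K=N$, with probability at least 0.99.

Condition (4) holds for $r=h=1$, so Lemma 2 applies. After takeovers by states $1,\dots,j-1$, the hole is $j$ and the exposed states are $j,\dots,N$. The staircase inequality gives $\lambda_j/\lambda\ge1-\varepsilon$. So the wait ends with $r=j$ with probability $1-O(\varepsilon)$, and (4) then holds again. The total error is $O(N\varepsilon)\le0.01$.

**Step 2:** We prove a).

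Take $\mathbf c=\mathbf d$. Set $c_{jj}=1+\lceil2N/\varepsilon\rceil$, and set all other non-main counts to 1. This fixes $G=O(N^3)$. Then set $c_{i,i+1}=\lceil(LG)^6p_i/p_*\rceil$. This is a staircase satisfying (3), and Lemma 2b gives $B_1\le\exp(p_*^{-O(1)})$. Apply Lemma 3.

**Step 3:** We prove b).

Every finite sequence of reinforcements has positive probability. By reinforcing diagonal pairs and then main pairs, we reach a fixed staircase with $m\ge(LG)^6$. Restart the clock there.

Let $\pi^n$ be the probability that the next game reinforces a non-main pair. Until this happens, $\pi^n\le G/m^n\le\varepsilon$. Let $\mathbb P'$ be the law of the chain conditioned, one game at a time, to avoid such reinforcements.

Under $\mathbb P'$, each main weight with $i\ge2$ grows with probability at least $(1-2\varepsilon)p_i$ per game. For $i=1$ this probability lies between the constant $\theta=p_1(1-x_{11})/2>0$ and $p_1/(1-\varepsilon)$. By the strong law for martingales, there is an $n_1$ such that, with $\mathbb P'$-probability at least $1/2$,

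$$\theta n/2\le m_1^n\le2p_1n,\qquad m_i^n\ge p_in/2\quad(i\ge2),\qquad\text{for all }n\ge n_1.$$

On such paths $\pi^n$ is at most a constant times $1/n$. Their likelihood ratio over $u$ games is therefore $\prod_{n<u}(1-\pi^n)\ge u^{-\gamma_1}$, for some $\gamma_1$ and all large $u$.

So with $\mathbb P$-probability at least $u^{-\gamma_1}/2$, the state at time $u$ is a staircase satisfying (3), with first main weight at least $\theta u/2$. Take $u=\lceil33(\log^{(N-1)}n)^2/\theta\rceil$. Step 1 and Lemma 3 then give $n<T<\infty$ with conditional probability at least 0.99. ■

**Theorem 2** *Let $M=N+1$, and let all initial counts equal $\delta\le p_*^2$. Let $N\to\infty$, with $p$ and $\delta$ allowed to depend on $N$. With probability tending to 1, play converges to a signaling system on signals $1,\dots,N$ after $K$ takeovers, and*

$$\operatorname{tow}(K)\le T\le\operatorname{tow}\big(K+\log^*(1/\delta)+3\big).$$

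*Moreover, $(K-\log N)/\sqrt{\log N}$ converges in law to a standard normal.*

**Proof:** Put $\varepsilon=1/N$ and $t=\lceil p_*^{-16}\rceil$. A state or signal is *free* if none of its pairs has been reinforced. A reinforcement is *proper* if it joins a free state to a free signal, or repeats an earlier reinforcement. Until the first improper one, the reinforced pairs form a matching.

**Step 1:** With probability $1-o(1)$, all reinforcements in the first $t$ games are proper.

Every unmatched pair has $x_{ij},y_{ij}\le1/N$. So $U_{ij},V_{ij}\ge1/4$ if $(i,j)$ is matched, or if $i$ and $j$ are both free. A matched pair also has $x_{ij},y_{ij}\ge1/2$, hence $p_{ij}\ge p_i/64$.

The other pairs sharing a state or signal with a matched pair $(i,j)$ have total probability at most

$$\frac{p_i\delta}{w_{ij}}+\frac{\delta}{Nw_{ij}}\le\frac{128\,\delta}{Np_*}\,\frac{p_{ij}}{w_{ij}}.$$

At most $N$ pairs are matched. Summing as in (A), an improper reinforcement by time $t$ has probability at most $128\delta(1+\log t)/p_*=o(1)$.

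**Step 2:** With probability $1-o(1)$, a code is established with age $t$ at time $t$.

While a state is free, a new match has probability at least $p_*^3/32$ per game. By Markov's inequality, the matching is complete by time $p_*^{-5}$ with probability $1-o(1)$. From then on, union bounds using $N\delta\le1/N$ give $s_i\ge1-5\varepsilon$.

By (B) with $z=t$, each main weight at time $t$ is within $10\varepsilon p_it$ of $p_it$. Also $G\le3$, $L\le p_*^{-2}$ and $x_{ih}=\varepsilon$. These give the other two conditions for large $N$.

**Step 3:** The hole is unlikely to be near the end.

Suppose $k$ signals are free. For free $i$ and $j$, the product $x_{ij}y_{ij}$ is constant and $1-k/N\le U_{ij}\le1$. For fixed $i$, the ratio of any two such values $V_{ij}$ is at least $1-1/N$. So a new match takes any given free signal with probability at least $1/k-2/N$.

The probability that a given signal becomes the hole is therefore at most

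$$\prod_{k=2}^{N+1}\Big(1-\frac1k+\frac2N\Big)=O(1/N).$$

Thus the number $J=N+1-h$ of exposed states exceeds $N/\log N$ with probability $1-o(1)$.

**Step 4:** We count the takeovers.

At the start of each wait, exposed states have $c_{ih}=d_{ih}=\delta$. So the $\lambda_i$ are equal, and (4) holds at the end of the wait because $N\delta^2\le\varepsilon$. Up to error $O(1/N)$, each wait and takeover replaces $J$ by a uniform element of $\{0,\dots,J-1\}$. We couple with this exact chain for up to $\sqrt N$ steps, at total cost $o(1)$.

For $l\le J$, the first value below $l$ that the exact chain takes is uniform. So it visits $l-1$ with probability $1/l$, independently of its visits to larger values. Its number of steps to 0 is thus a sum of independent Bernoulli$(1/l)$ variables for $l=1,\dots,J$, as for the cycles of a random permutation (Feller, 1968). The mean and variance are $\log J+O(1)=\log N+O(\log\log N)$. The central limit theorem gives the law of $K$. In particular, $2\le K\le\sqrt N$ with probability $1-o(1)$.

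In the first wait $\lambda\ge\delta/N$. Hence $n_0\le te^{N^2/\delta}$ and $B_1\le2n_0e^{5N}$, and both are at most $\exp^{(2)}(1/\delta)$. Apply Lemma 3. ■

**Theorem 3** *For $M=N\ge2$, all positive state probabilities and all positive initial counts, there is $\kappa>0$ such that $\mathbb P(T>n)\ge\kappa/\sqrt n$ for all large $n$.*

**Proof:** Constants in $O(\cdot)$ and $\asymp$ may now depend on the game and the initial counts, but not on $n$. Play the games at the times of a rate-one Poisson process.

Let $\mathbb P'$ be the law under which only $(1,1)$, $(1,2)$, $(2,1)$ and the pairs $(i,i)$ with $i\ge3$ can be reinforced, each at its usual rate. Let $\pi$ be the total rate of the suppressed pairs. For a finite stopping time $\tau$ and an event $E$ determined by time $\tau$,

$$\mathbb P(E)\ge\mathbb E'\Big[\mathbf 1_E\exp\Big(-\int_0^\tau\pi\,dt\Big)\Big].\tag{6}$$

**Step 1:** We separate two competitors.

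Put $a=c_{11}$, $b=c_{12}$ and $g=c_{21}$. In the clock $dv=dt/(C_1D_1)$, their jump rates under $\mathbb P'$ are

$$p_1c_{11}d_{11},\qquad p_1x_{12}d_{12}(C_1-c_{11}),\qquad p_2y_{21}c_{21}(D_1-d_{11}).$$

The first depends only on $a$ and is $\asymp a^2$. The others depend only on $(b,g)$ and are both $\asymp bg$. So in this clock we may construct $a$ and $(b,g)$ independently, each up to its own explosion time, $\zeta$ and $\zeta'$ respectively.

Each jump of $(b,g)$ goes to either coordinate with probability bounded below. So both grow linearly in the number of jumps, almost surely. For independent unit exponentials $E_l$, the strong law and summation by parts give $k\sum_{l\ge k}E_l/l^2\to1$. Hence $\zeta,\zeta'<\infty$, and the three products

$$(\zeta-v)a,\qquad(\zeta'-v)b,\qquad(\zeta'-v)g$$

stay between positive random constants until the respective explosions.

**Step 2:** We force a near tie.

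Write $\zeta=\xi+\zeta_1$, where $\xi$ is the first holding time of $a$. Since $\zeta'$ is unbounded and independent of $\zeta_1$, we have $\mathbb P'(\zeta'>\zeta_1)>0$. For a large constant $A$, the following event $\Gamma$ therefore has positive probability: $\zeta_1+1/A\le\zeta'\le A$, and the three products stay in $[1/A,A]$, the first from time $\xi$ on.

The event $\Gamma$ and the times $\zeta_1,\zeta'$ are jointly independent of $\xi$, whose density is bounded below on $[0,A]$. So

$$\Gamma_n=\Gamma\cap\{n^{-1/2}\le\zeta'-\zeta\le2n^{-1/2}\}$$

has probability at least a constant times $n^{-1/2}$. On $\Gamma_n$, for all $v<\zeta$,

$$1/a\asymp\zeta-v,\qquad1/b\asymp1/g\asymp1/a+n^{-1/2}.$$

Let $\tau$ be the real time of the $(n+1)$st jump of $a$. By then more than $n$ games have been played, and on $\Gamma_n$,

$$s_2\le x_{21}+(1-y_{21})=O(g/a+1/g)=O(n^{-1/2}).$$

**Step 3:** Suppressing the other pairs costs only a constant factor.

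Put $\mu=\min_{i\ge3}w_{ii}$, with $\mu=\infty$ if $N=2$. A suppressed pair has rate $O(1/(C_jD_i))$. On $\Gamma_n$ this gives $\pi=O(b^{-2}+\mu^{-2})$. Also $dt=O(a^2)\,dv$, and $\zeta-v(\tau)\asymp1/n$. Hence

$$\int_0^\tau\frac{dt}{b^2}=O\Big(\zeta+\frac1n\int_0^{v(\tau)}\frac{dv}{(\zeta-v)^2}\Big)=O(1).$$

Under $\mathbb P'$, the rates $p_{ii}$ for $i\ge3$ never decrease, and these pairs do not affect $(a,b,g)$. Given the processes of Step 1, the jumps of each $w_{ii}$ therefore dominate a Poisson process of fixed positive rate. So $\mathbb E'[\int_0^\infty\mu^{-2}dt\mid\Gamma_n]=O(1)$.

Apply (6) to $E=\{s_2<1/2\text{ at time }\tau\}$, which implies $T>n$. Jensen's inequality, conditional on $\Gamma_n$, completes the proof. ■
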